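# FirstHit: The Optimal Error–Communication Trade-off of Online Locally Private Mean Estimation for ε ≤ 1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A server tracks, in real time, the mean of $n$ user streams in $\{0,1\}^d$ over $T$ timestamps, where each stream has at most $s$ changes. Under pure local $\epsilon$-differential privacy, the best known protocol has total squared error $O(dTs\log^2T/(n\epsilon^2))$ and communication $O(dT/s)$ per user. For $\epsilon\le1$, this work determines the optimal error up to absolute constants for every $n,d,T,s$ and every budget $B\ge1$ of messages per user, both with and without unbiasedness.

Let $M=\min\{T,dT/s\}$. The optimal unbiased error has order $\frac{dTs}{n\epsilon^2}(\log^2(2M)+M/B)$. If bias is allowed, both the error per timestamp and the communication can be bounded independently of $T$. Our protocol is non-interactive, uses public coins, and sends at most $B$ bits per user. The lower bounds allow full interaction and arbitrarily long messages. They show that optimal real-time accuracy can require polynomially many messages per user, whereas one bit suffices offline.

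## 1 INTRODUCTION

Telemetry systems follow user attributes that change only occasionally. Local differential privacy (LDP) lets them do so without a trusted collector. Doing it online raises two difficulties.

(1) **One privacy budget covers the whole stream.** The reports of a user must be jointly private, although each is sent before the later data are known.

(2) **Silence is observable.** Without privacy, a user could report only when the data change. With privacy, the reporting times must hide the changes too, so users must also report when nothing has happened.

Earlier work concentrates on the first difficulty. Erlingsson et al. [2] obtained squared error quadratic in $s$, and Ohrimenko, Wirth and Wu [3] made it linear. The $\mathsf{SaO_2}$ protocol of Wang, Li, Xin and Yang [1, Theorem 1.1] handles $d$-dimensional streams. It is unbiased, with error $O(dTs\log^2T/(n\epsilon^2))$, memory $O(d)$, computation $O(dT)$ and communication $O(dT/s)$.

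The lower bounds invoked in [1] concern a sub-problem, sparse vector aggregation. They leave open whether the factor $\log^2T$ is needed and how often a user must report. We answer both questions for $\epsilon\le 1$.

### 1.1 Our Contributions

Let $\mathcal R_B$ be the minimax squared error, summed over timestamps and coordinates, of online $\epsilon$-LDP protocols with $B$ messages per user. Let $\mathcal R^{\rm u}_B$ be the same quantity for unbiased protocols. Section 3 gives the definitions. Put

$$k=\min\{d,s\},\qquad N=n\epsilon^2,\qquad M=\frac{kT}{s},\qquad Q=\frac{Nk^2}{sd^2}=\frac{Ns}{\max\{d,s\}^2}.$$

Here $M$ is an effective horizon and $Q$ is an effective sample size. For $Q\ge1$, let $L=\log(2\min\{M,\sqrt Q\})$.

**Theorem 1.1.** *Let $0<\epsilon\le1$, and let $n,d,T,s,B$ be positive integers with $s\le dT$. Up to absolute constant factors,*

$$\mathcal R^{\rm u}_B\asymp\frac{dTs}{N}\left(\log^2(2M)+\frac MB\right),\tag{1}$$

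$$\mathcal R_B\asymp\frac{dTs}{N}\left(L^2+\min\left\{\frac MB,\Big(\frac{\sqrt Q}{B}\Big)^{2/3}\right\}\right)\quad\text{if }Q\ge1,\tag{2}$$

$$\mathcal R_B\asymp\frac{Tk^2}{d}\min\left\{\frac dk,\sqrt{\frac{\log(e/Q)}{Q}}\right\}\quad\text{if }Q<1.\tag{3}$$

*The upper bounds are attained by non-interactive public-coin protocols. Every user sends at most $B$ bits, stores $O(d)$ words and performs $O(dT)$ arithmetic operations. The lower bounds hold for fully interactive protocols that send $B$ messages per user on average, of any length.*

**Corollary 1.2 (The cost of real-time responding).** *For $\epsilon\le1$, the budget needed to come within a fixed, sufficiently large constant factor of the optimal error under unlimited communication has order*

- $\lceil M/\log^2(2M)\rceil$ *for unbiased protocols;*
- $\lceil\min\{M/L^2,\sqrt Q/L^3\}\rceil$ *for arbitrary protocols when $Q\ge1$.*

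*Offline, one bit per user and public coins suffice in both cases.*

The online claims follow by comparing the two terms in (1) and (2). The offline claim is proved in Section 5.4.

**Table 1: Online $\epsilon$-LDP protocols for $\epsilon\le1$.** Communication is the worst case over users.

| approach | error $\times\,N/(dTs)$ | communication | unbiased? |
|---|---|---|---|
| FutureRand [3], $d=1$ | $O(\log^2T)$ | $O(T)$ bits | ✓ |
| $\mathsf{SaO_2}$ [1] | $O(\log^2T)$ | $O(dT/s)$ symbols | ✓ |
| this work, public coins | $\Theta(\log^2(2M))$ | $\lceil M/\log^2(2M)\rceil$ bits | ✓ |
| this work, public coins, $Q\ge1$ | $\Theta(L^2)$ | $\lceil\min\{M/L^2,\sqrt Q/L^3\}\rceil$ bits | ✗ |

The contributions are as follows.

- **Fewer messages.** For $d\ge s$, we attain the error bound of [1], still unbiased, with $O(T/\log^2(2T))$ bits instead of $O(dT/s)$ symbols.
- **Smaller error.** We replace $\log^2T$ by $\log^2(2M)$, and by $L^2$ when bias is allowed and $Q\ge1$. For example, let $d=s=1$, $N\ge2$ and $T\ge\sqrt N$. The average error per timestamp is then $\Theta(\log^2N/N)$ with $O(\sqrt N/\log^3N)$ bits, however large $T$ is.
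- **A matching communication lower bound.** We show that the Fisher information released during a time window, including that carried by silence, is controlled by the expected number of messages sent in it. To our knowledge, no lower bound on the number of reports was previously known for this problem.

### 1.2 Organization

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the protocol, Section 5 its local randomizer, and Section 6 the lower bounds. Section 7 concludes. The longer proofs are in Appendices A–F.

## 2 RELATED WORKS

### 2.1 Online Private Protocols

The dyadic hierarchy comes from central continual counting [11, 12]. Its local version, in which each user samples one level, appears in [1, 2, 3]. We use it only on a coarse time grid.

Joseph et al. [10] assume that a population distribution changes rarely, which is a different input model. Huang et al. [9] study communication in private distributed streams and also sample timestamps within epochs, but they protect single items of a stream. In the central model, Andersson, Jain and Sivakumar [8] obtain squared error per timestamp $O(s\log T\log(T/s))$ for items that flip at most $s$ times.

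### 2.2 Offline Locally Private Protocols

Bassily and Smith [5] showed that one bit per user suffices for offline non-interactive protocols with public coins and small $\epsilon$. Zhou et al. [4] compress sparse vectors with random signs.

Our randomizer also uses random signs. Like ExSub [1], it samples so few entries that it meets $O(1)$ non-zero ones. Like [2], it lets a single non-zero entry influence the output. It equalizes the chances of early and late entries by attenuation, an idea familiar from Alaei's magician problem [13].

### 2.3 Lower Bounds and Denoising

Barnes, Chen and Özgür [7] bound the Fisher information of interactive LDP transcripts and combine this with the van Trees inequality [17]. Edmonds, Nikolov and Ullman [19] give factorization-norm bounds for non-interactive linear queries.

The closest lower bound is that of Liu, Chang and Hu [6]. They prove that offline estimation of a smooth distribution function has integrated squared error $\Theta(\log^2N/N)$, even with interaction. This is the analogue of (2) for $d=s=1$, large $T$ and unlimited communication. Our proof of the logarithmic term uses the same tools. The terms involving $B$ have no offline analogue and need Lemma 6.1(b).

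The exponent $2/3$ is the classical one for signals of bounded variation [15]. Baby and Wang [16] attain it online, up to logarithms, under independent sub-Gaussian noise. Our denoiser is a variant of Lepski's method [14]. We analyze it directly, because our noise is correlated over time and we cannot afford a logarithmic loss.

## 3 BACKGROUND

Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of non-zero entries. All hidden constants are absolute.

### 3.1 Streams and Error

User $i$ holds a stream $\mathbf x_{i,1},\dots,\mathbf x_{i,T}\in\{0,1\}^d$, fixed in advance and revealed over time. We set $\mathbf x_{i,0}=0$ and assume $\sum_t\|\mathbf x_{i,t}-\mathbf x_{i,t-1}\|_1\le s$. Each $\mathbf x_{i,t}$, and each difference $\mathbf x_{i,t}-\mathbf x_{i,t'}$, therefore has at most $k$ non-zero entries.

The target is $\mu_t=\frac1n\sum_i\mathbf x_{i,t}$. The *error* of a protocol is the maximum over datasets of $\sum_t\mathbb E\|\hat\mu_t-\mu_t\|^2$. The protocol is *unbiased* if $\mathbb E\hat\mu_t=\mu_t$ for every dataset and every $t$.

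### 3.2 Online Protocols and Differential Privacy

The transcript begins with public coins, which are independent of the data and include the server's randomness. Each timestamp $t$ consists of a fixed finite number of turns.

In a turn, the transcript designates a user $i$. This user sends a finite string or stays silent, and either action is recorded. The action may depend on the transcript, the user's private coins and $\mathbf x_{i,1},\dots,\mathbf x_{i,t}$. At the end of timestamp $t$, the server computes $\hat\mu_t$ from the transcript. In an *offline* protocol, all turns and outputs come after timestamp $T$.

**Definition 3.1 (Local $\epsilon$-DP).** A protocol is $\epsilon$-LDP if, for every value of the public coins, replacing one user's stream changes the probability of each transcript by a factor of at most $e^\epsilon$.

**Definition 3.2 (Message budget).** A protocol has budget $B$ if, on every dataset, the expected number of non-silent turns is at most $nB$.

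The quantities $\mathcal R_B$ and $\mathcal R_B^{\rm u}$ are the infima of the error over online $\epsilon$-LDP protocols with budget $B$, and over the unbiased ones among them.

## 4 THE PROTOCOL OF ONLINE ANALYTICS WITH A MESSAGE BUDGET

Fix an integer $1\le b\le\min\{B,\lceil M\rceil\}$, and put $D=\lceil M/b\rceil$ and $H=\lceil\log_2b\rceil$. Then $D\le2M/b$. The protocol has four components. We omit the user index in the first.

**(1) Anchors and residues.** The multiples of $D$ in $[0,T-1]$ are called *anchors*. Let $a(t)$ be the largest anchor strictly below $t$. We define $H+2$ *layers*. Each has a set of timestamps, called its *slots*, and a vector $y_t\in\{-1,0,1\}^d$ at each slot.

- *Level $h<H$* has the anchors that are odd multiples of $2^hD$ as slots, with $y_t=\mathbf x_t-\mathbf x_{t-2^hD}$.
- *Level $H$* has the positive anchors divisible by $2^HD$ as slots, with $y_t=\mathbf x_t$.
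- The *residue layer* has all $t\in[T]$ as slots, with $y_t=\mathbf x_t-\mathbf x_{a(t)}$.

For an anchor $a$, the binary expansion of $a/D$ writes $\mathbf x_a$ as a sum of at most one vector from each level.

**(2) Layer selection.** By an independent public coin, each user joins the residue layer with probability $1/2$ and each level with probability $1/(2H+2)$.

**(3) Online private aggregation.** The user runs FirstHit (Section 5) on the chosen layer. This mechanism sends at most one bit for each *segment* of $G$ consecutive slots, and requires

$$\|y_t\|_0\le k\ \text{ for all }t,\qquad\sum_t\|y_t\|_0\le kG.\tag{4}$$

We take $G=\lceil s/k\rceil$ on the levels and $G=\lceil sD/k\rceil$ on the residue layer.

Condition (4) holds on each layer. On a level $h<H$, the differences span disjoint intervals, so the sum is at most $s$. Level $H$ has at most $T/M=s/k$ slots, so the sum is again at most $s$. On the residue layer, a change affects at most $D$ slots, so the sum is at most $sD$.

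A level has at most $T/D\le bs/k\le bG$ slots. The residue layer has $T=sM/k\le bG$ slots. Hence every user sends at most $b$ bits.

**(4) Real-time responding.** For each slot, the server adds the FirstHit estimates of the users in that layer and divides by $n$ times the layer's probability. This gives unbiased estimates $\tilde\mu_a$ of $\mu_a$ at the anchors, with $\tilde\mu_0=0$, and $\tilde f_t$ of $f_t=\mu_t-\mu_{a(t)}$.

The *unbiased response* is $\tilde\mu_{a(t)}+\tilde f_t$.

The *denoised response* is $\tilde\mu_{a(t)}+\hat f_t$, where $\hat f_t$ is computed from the trailing averages

$$A_w(t,j)=\frac1w\sum_{\max\{a(t),\,t-w\}<t'\le t}\tilde f_{t',j}.$$

**Algorithm 1: Denoising coordinate $j$ at timestamp $t$.** The parameters are a power of two $W\ge1$ and a threshold $\lambda>0$. Put $\lambda_w=\lambda(W/w)^{3/4}$.

1. Set $z\leftarrow0$.
2. For $w=W,W/2,\dots,1$, as long as $\lambda_w\le1$, move $z$ to the nearest point of $I_w=[A_w-\lambda_w,A_w+\lambda_w]$.
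3. Return as $\hat f_{t,j}$ the nearest point to $z$ in $[-1,1]$.

A short window thus overrules a long one only when they disagree by more than the threshold.

**Lemma 4.1 (Denoising error).** *Let $\nu=1280\,sD/N$ and $\lambda^2\ge\nu/W$. Then*

$$\sum_t\mathbb E\|\hat f_t-f_t\|^2=O\Big(\sum_{t,j}\min\{f_{t,j}^2,\lambda^2\}+s\lambda W+\frac{dT\nu}{W}e^{-\lambda^2W/(4\nu)}\Big).$$

Appendix B proves the lemma. Appendix C chooses $b,W,\lambda$ and derives the upper bounds of Theorem 1.1.

## 5 THE FIRSTHIT MECHANISM

### 5.1 Mechanism Design

The input is a sequence $(y_t)$ satisfying (4). The last segment is padded to length $G$ with dummy slots, which hold zero and at which nothing is sent. Let $\gamma=\tanh(\epsilon/2)$, and let $\rho$ be the power of two in $(\frac1{8k},\frac1{4k}]$.

For each user and each segment $v$, the public coins supply, independently:

- a uniform slot $\tau_v$ of the segment;
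- a set $J_v\subseteq[d]$ containing each coordinate independently with probability $\rho$;
- uniform signs $\sigma_v\in\{\pm1\}^d$.

An entry $(t,j)$ of segment $v$ is *probed* if $t=\tau_v$ and $j\in J_v$. It is a *hit* if also $y_{t,j}\ne0$. Order the entries by time and then by coordinate, and define

$$\pi_{t,j}=\mathbb P[\text{no hit precedes }(t,j)\mid(t,j)\text{ is probed}].$$

By (4), the earlier segments contain at most $\rho k$ hits in expectation. Conditionally on $(t,j)$ being probed, so do the earlier coordinates of slot $t$. Therefore

$$\pi_{t,j}\ge1-2\rho k\ge1/2.\tag{5}$$

**Definition 5.1 (FirstHit).** At time $\tau_v$, the user draws and sends a fresh bit $Z_v\in\{\pm1\}$. If the first hit of the whole sequence is an entry $(t,j)$ of segment $v$, the bit has mean $\gamma\sigma_{v,j}y_{t,j}/(2\pi_{t,j})$. Otherwise it has mean zero.

### 5.2 Online Implementation

For $t$ in segment $v$, independence gives

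$$\pi_{t,j}=(1-\rho)^{|\{j'<j:\,y_{t,j'}\ne0\}|}\prod_{v'<v}\Big(\frac1G\sum_{t'\in\text{segment }v'}(1-\rho)^{\|y_{t'}\|_0}\Big).$$

This depends only on data already seen. The user stores the running product, the sum for the current segment, a flag recording whether a hit has occurred, and one earlier vector of the stream. This takes $O(d)$ words, and $O(d)$ operations per timestamp.

### 5.3 Estimating Values

For $t$ in segment $v$, the server sets

$$\hat y_{t,j}=\frac{2G}{\rho\gamma}\,\mathbf 1[(t,j)\text{ is probed}]\,\sigma_{v,j}Z_v.$$

This is available at time $t$. For a fixed $j$, at most one slot per segment has a non-zero estimate.

**Proposition 5.2.** *For $\epsilon\le1$ and inputs satisfying (4), FirstHit is $\epsilon$-LDP, and*

$$\mathbb E\hat y_{t,j}=y_{t,j},\qquad|\hat y_{t,j}|\le40kG/\epsilon,\qquad\mathbb E\hat y_{t,j}^2\le160kG/\epsilon^2.$$

See Appendix A for the proof.

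### 5.4 Offline and Private-Coin Variants

**One offline bit.** Offline, the user sends a single bit $Z$. It is biased by the first hit as in Definition 5.1, and is fair if there is no hit. The server sets $Z_v=Z$ for every $v$. Signs in different segments are independent, so Appendix A applies unchanged. Appendices B and C use only Proposition 5.2, independence across users, and the bound of one non-zero estimate per segment and coordinate. We may thus choose $b$ as though $B$ were unlimited, which completes Corollary 1.2.

**Private coins.** Inequality (5) and Appendix A need only pairwise independence within $J_v$ and within $\sigma_v$. Both can be generated from seeds of $O(\log(2d))$ bits, which the user attaches to $Z_v$. The sending time reveals $\tau_v$, and the first message names the layer. The error and the number of messages are unchanged, and the total length is $O(B\log(2d))$ bits. In this variant the user computes $\pi_{t,j}$ by enumerating seeds, in $\mathrm{poly}(d)$ time per timestamp.

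## 6 LOWER BOUNDS FOR ONLINE RESPONDING

**Information per message.** Suppose that each user's stream is a function of a seed $U_i$. The seeds are i.i.d. copies of a variable $U$ with finitely many values. For a vector function $\phi$ with $\mathbb E\phi(U)=0$, put

$$\Gamma=\sup_{\|v\|=1}\mathbb E|\langle v,\phi(U)\rangle|.$$

**Lemma 6.1.** *Let $Z$ be the transcript of an $\epsilon$-LDP protocol up to a fixed turn, with $\epsilon\le1$. Put $S_i=\mathbb E[\phi(U_i)\mid Z]$ and $S=\sum_iS_i$.*

*(a) $\mathbb E\|S\|^2=\sum_i\mathbb E\|S_i\|^2\le3N\Gamma^2$.*

*(b) Suppose that the protocol is online, that $Z$ ends with timestamp $t$, and that $\phi(U)$ has conditional mean zero given the stream through a timestamp $a<t$. Then*

$$\mathbb E\|S\|^2\le24\epsilon^2\Gamma^2\,\mathbb E[\text{number of messages sent in }(a,t]].$$

Part (a) is essentially the bound of [7]. Part (b) says that earlier reports cannot pay for information about later data. Appendix D proves both parts.

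**A hard family.** We apply the lemma to streams in which up to $k$ coordinates switch on together, in a random one of $m$ periods. A larger $m$ spreads the messages more thinly, but also makes each change in the mean smaller. Appendix E proves the resulting bounds.

**Theorem 6.2.** *Let $\epsilon\le1$, and let $1\le m\le M$ be an integer. Every online $\epsilon$-LDP protocol with budget $B$ has error*

$$\Omega\Big(\frac{dTs}{N}\cdot\frac{\log^2(m+1)}{1+m^2/Q}\Big)\qquad\text{and}\qquad\Omega\Big(\frac{dTs}{N}\cdot\frac1{B/m+m^2/Q}\Big).$$

*For unbiased protocols, both terms $m^2/Q$ may be deleted. The first bound also holds offline and with unlimited communication.*

Taking $m=\lfloor M\rfloor$ gives the lower bound in (1).

For (2), take $m=\lfloor\min\{M,\sqrt Q\}\rfloor$ in the first bound, so that $\log(m+1)\ge L/2$. In the second, take $m=\lfloor\min\{M,(QB)^{1/3}\}\rfloor$. Then $m^2/Q\le B/m$, and $m/B$ has the order of the minimum in (2).

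**Small populations.** For $Q<1$, constant streams are already the hardest. Appendix F proves the lower bound in (3) by a static Fano argument. The online content of (3) is that one bit per user matches this static bound.

## 7 CONCLUSION AND DISCUSSION

For pure local privacy with $\epsilon\le1$, we determined the squared error of online mean estimation up to constants, for every population size, dimension, horizon, number of changes and message budget. One randomizer serves both the unbiased and the denoised estimator.

**Discussion on the gap between offline and online estimation.** Theorem 6.2 supports the view of [1] that real-time responding costs no accuracy, up to constants, when communication is unlimited. Under a message budget the gap can be polynomial. For $d=s=B=1$, $N\ge2$ and $T\ge\sqrt N$, the error per timestamp is $\Theta(N^{-2/3})$ online and $\Theta(\log^2N/N)$ offline.

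We have not optimized constants or run experiments. Large $\epsilon$, approximate privacy and the shuffle model are outside our results.

## REFERENCES

[1] S. Wang, J. Li, B. Xin, W. Yang. SaO₂: Optimal online locally private data analytics with stronger shuffle amplification. Manuscript, 2023.

[2] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*, 2019.

[3] O. Ohrimenko, A. Wirth, H. Wu. Randomize the future: Asymptotically optimal locally private frequency estimation protocol for longitudinal data. *PODS*, 2022.

[4] M. Zhou, T. Wang, T.-H. H. Chan, G. Fanti, E. Shi. Locally differentially private sparse vector aggregation. *IEEE S&P*, 2022.

[5] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

[6] Y. Liu, X. Chang, Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

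[7] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

[8] J. D. Andersson, P. Jain, S. Sivakumar. Improved accuracy for private continual cardinality estimation in fully dynamic streams via matrix factorization. arXiv:2601.02257, 2026.

[9] Z. Huang, Y. Qiu, K. Yi, G. Cormode. Frequency estimation under multiparty differential privacy: One-shot and streaming. *PVLDB* 15, 2022.

[10] M. Joseph, A. Roth, J. Ullman, B. Waggoner. Local differential privacy for evolving data. *NeurIPS*, 2018.

[11] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[12] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

[13] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 2014.

[14] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

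[15] D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.

[16] D. Baby, Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.

[17] R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[18] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.

[19] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

## A PROOF OF PRIVACY AND UNBIASEDNESS OF FIRSTHIT

Fix the public coins. They determine the sending times. The bits are then independent, at most one is biased, and by (5) its mean lies in $[-\gamma,\gamma]$. So every output has probability between $1-\gamma$ and $1+\gamma$ times its probability under fair bits. Since $(1+\gamma)/(1-\gamma)=e^\epsilon$, the mechanism is $\epsilon$-LDP.

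The entry $(t,j)$ is probed with probability $\rho/G$. Condition on this event and on all the $\tau_v$ and $J_v$. These determine the first hit and are independent of the signs.

If the first hit is a different entry, then $\mathbb E[\sigma_{v,j}Z_v]=0$, because distinct signs are uncorrelated. The same holds if there is no hit. This settles the case $y_{t,j}=0$. If $y_{t,j}\ne0$, the probed entry is the first hit with probability $\pi_{t,j}$. Hence

$$\mathbb E\hat y_{t,j}=\frac{2G}{\rho\gamma}\cdot\frac\rho G\cdot\pi_{t,j}\cdot\frac{\gamma y_{t,j}}{2\pi_{t,j}}=y_{t,j}.$$

Finally, $|\hat y_{t,j}|\le2G/(\rho\gamma)$ and $\mathbb E\hat y_{t,j}^2=4G/(\rho\gamma^2)$. The stated bounds follow from $\rho>1/(8k)$ and $\gamma\ge\epsilon\tanh(1/2)\ge0.46\epsilon$. □

## B PROOF OF THE DENOISING ERROR BOUND

If $\lambda>1$, the output is zero and the first term of the bound suffices. Assume $\lambda\le1$. Fix $(t,j)$ and write $f=f_{t,j}$ and $a=a(t)$.

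**Noise.** Let $\xi_w=A_w-\mathbb EA_w$. The window contains at most $D\le G$ consecutive slots, so it meets at most two segments. Each user therefore contributes at most two non-zero estimates to $A_w$.

By Proposition 5.2 and $kG\le2sD$, a user's contribution is at most $320sD/(nw\epsilon)$ in absolute value. Its second moment is at most

$$\frac4{n^2w^2}\cdot\frac12\cdot2w\cdot\frac{320sD}{\epsilon^2}=\frac{\nu}{nw}.$$

So $\xi_w$ is a sum of independent centered variables, each bounded by $\nu/w$, with total variance at most $\nu/w$. Bernstein's inequality gives

$$\mathbb P[|\xi_w|\ge z]\le2e^{-wz^2/(4\nu)}\qquad(0\le z\le3).$$

Let $\Xi$ be the maximum of $(|\xi_w|-\lambda_w)_+$ over the windows that Algorithm 1 uses. Since $\lambda_w\le1$ for these windows,

$$\mathbb E\min\{\Xi,2\}^2\le\sum_w\int_0^24z\,e^{-w(\lambda_w^2+z^2)/(4\nu)}dz\le\sum_w\frac{8\nu}{w}e^{-w\lambda_w^2/(4\nu)}.$$

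Put $\chi=\lambda^2W/\nu\ge1$. For $w=W/2^l$ we have $w\lambda_w^2/\nu=\chi2^{l/2}\ge\chi+2^{l/2}-1$. Summing over $l$ gives

$$\mathbb E\min\{\Xi,2\}^2=O\big((\nu/W)e^{-\chi/4}\big).\tag{6}$$

**Bias.** Let $V_w$ be the sum of $|\mu_{t',j}-\mu_{t'-1,j}|$ over the $t'\ge1$ with $t-w+1<t'\le t$. It is nondecreasing in $w$, with $V_1=0$ and $\sum_{t,j}V_w\le ws$.

The mean $\mathbb EA_w$ is the average of $\mu_{\max\{t',a\},j}-\mu_{a,j}$ over $t-w<t'\le t$. Thus $|\mathbb EA_w-f|\le V_w$. For each window used, it follows that $\mathrm{dist}(f,I_w)\le V_w+\Xi$.

If $z'$ is the projection of $z$ onto $I_w$, then

$$|z'-f|\le\max\{|z-f|,\ V_w+\Xi\},\qquad|z'-f|\le V_w+2\lambda_w+\Xi.\tag{7}$$

The final projection onto $[-1,1]$ cannot increase the error and leaves it at most $2$. We may therefore replace $\Xi$ by $\min\{\Xi,2\}$ in the bounds below.

**Choice of a window.** Let $w^*$ be the largest power of two $w\le W$ with $V_w\le\lambda_w$.

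If $w^*=W$, then (7) and the initial value $z=0$ give

$$|\hat f_{t,j}-f|\le\min\{3\lambda,\ |f|+V_W\}+\Xi.$$

The square of the minimum is at most $18\min\{f^2,\lambda^2\}+2\lambda V_W$. The terms $2\lambda V_W$ sum to at most $2s\lambda W$.

If $w^*<W$, then $|\hat f_{t,j}-f|\le3\lambda_{w^*}+\Xi$. This is trivial when $\lambda_{w^*}>1$. Otherwise it follows from the second inequality of (7) at $w^*$ and the first at every smaller window.

For $w<W$, the equality $w^*=w$ implies $V_{2w}>\lambda_{2w}$. This holds for at most $2ws/\lambda_{2w}$ pairs $(t,j)$. Hence

$$\sum_{(t,j):\,w^*<W}\lambda_{w^*}^2\le\sum_{w<W}\frac{2ws\lambda_w^2}{\lambda_{2w}}=2^{7/4}s\lambda W\sum_{w<W}(w/W)^{1/4}=O(s\lambda W),$$

where $w$ runs over powers of two. Adding (6) over all $dT$ pairs proves Lemma 4.1. □

## C PROOF OF THE UPPER BOUNDS

The layer is chosen independently of the data, so privacy follows from Proposition 5.2. Sections 4 and 5.2 give the resource bounds.

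A user contributes at most one non-zero term to $\tilde\mu_{a,j}$. Independence across users and Proposition 5.2 give

$$\mathrm{Var}(\tilde\mu_{a,j})\le\frac{640s(H+1)^2}{N},\qquad\mathrm{Var}(\tilde f_{t,j})\le\frac{640sD}{N}.\tag{8}$$

The error of either response is at most twice its anchor error plus twice its residue error.

**Bound (1).** Take $b=\min\{B,\lceil M\rceil\}$ and use the unbiased response. Then $H+1=O(\log(2M))$ and $D=O(1+M/B)$, so (8) gives (1).

**Bound (2).** Take $b=\min\{B,\lceil\min\{M,\sqrt Q\}\rceil\}$. By (8), the anchors contribute $O(dTsL^2/N)$.

Let $W_0=(dT\sqrt\nu/s)^{2/3}$. If $W_0<1$, use the unbiased response, whose residue error is at most $dT\nu$. Otherwise use the denoised response, with $W\in(W_0/2,W_0]$ and $\lambda^2=\nu/W$. Lemma 4.1 bounds its residue error by

$$O\big(dT\nu/W+s\sqrt{\nu W}\big)=O(dT\nu/W_0).$$

In both cases the residue error is $O(dT\min\{\nu,\nu/W_0\})$. Now $\nu=O(sM/(Nb))$ and $k/d=\sqrt{sQ/N}$, so

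$$\frac\nu{W_0}=\Big(\frac{s\nu}{dT}\Big)^{2/3}=O\Big(\Big(\frac{sk}{Nbd}\Big)^{2/3}\Big)=O\Big(\frac sN\Big(\frac{\sqrt Q}{b}\Big)^{2/3}\Big).$$

If $b=B$, this proves (2). If $b<B$, then $\min\{M/b,(\sqrt Q/b)^{2/3}\}\le1$, and the term $L^2$ absorbs it.

**Bound (3).** The zero estimate has error at most $kT$. This gives the first term of the minimum and settles the case $d\le s$.

For $d>s$ we have $k=s$ and $Q=Ns/d^2$. Take $b=1$, so that $D=T$ and $f_t=\mu_t$. Choose $W\in[T,2T)$ and $\lambda^2=4(\nu/W)\log(e/Q)$. Then $\nu/W=O(s/N)$ and $\sum_j\min\{f_{t,j}^2,\lambda^2\}\le s\lambda$. Lemma 4.1 gives error

$$O\Big(s\lambda T+\frac{dTsQ}{N}\Big)=O\Big(\frac{Ts^2}{d}\sqrt{\frac{\log(e/Q)}Q}\Big).\qquad\square$$

## D PROOF OF THE INFORMATION BOUND PER MESSAGE

Fix the public coins. Given the seeds, the probability of a partial transcript $z$ factors as $\prod_iF_i(z\mid U_i)$. Here $F_i$ is the probability that user $i$'s private coins produce that user's actions in $z$. This has three consequences.

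1. Given $z$, the seeds remain independent.
2. The posterior density of $U_i$ relative to its prior is $F_i(z\mid\cdot)/\mathbb EF_i(z\mid U)$. By privacy, which also holds for partial transcripts, it lies in $[e^{-\epsilon},e^\epsilon]$.
3. This density changes only in turns of user $i$. In an online protocol, it depends only on the part of the stream revealed so far.

Consider the posterior mean of $\phi(U_i)$ after each turn. It is a martingale that starts at zero and ends at $S_i$. By fact 2 and $\mathbb E\phi=0$, its norm never exceeds

$$(e^\epsilon-1)\Gamma\le R:=\sqrt3\,\epsilon\Gamma.$$

In each turn only one user's martingale moves. Call its increment $\Delta$. Orthogonality of martingale increments gives

$$\mathbb E\|S\|^2=\sum_{\rm turns}\mathbb E\|\Delta\|^2=\sum_i\mathbb E\|S_i\|^2\le nR^2.$$

This proves (a).

For (b), fact 3 shows that all the martingales vanish through timestamp $a$. Condition on the transcript before a later turn, and let $q$ be the probability that a message is sent in that turn. Since $\|\Delta\|\le2R$, the non-silent outcomes contribute at most $4R^2q$ to $\mathbb E\|\Delta\|^2$.

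On silence, $\Delta$ takes a single value $\Delta_\perp$. As $\Delta$ has mean zero, $(1-q)\|\Delta_\perp\|\le2Rq$. Silence therefore contributes $(1-q)\|\Delta_\perp\|^2\le4R^2q$.

In total, $\mathbb E\|\Delta\|^2\le8R^2q=24\epsilon^2\Gamma^2q$. Taking expectations and summing over the turns in $(a,t]$ proves (b). □

The target $\mu$ is an empirical mean. The next lemma lets us work with population means instead.

**Lemma D.1.** *Let the streams be i.i.d. with mean $\bar\mu$. If an $\epsilon$-LDP protocol with $\epsilon\le1$ has error $\mathcal E$, then $\sum_t\mathbb E\|\hat\mu_t-\bar\mu_t\|^2\le8\mathcal E$.*

*Proof.* Let $Z$ be the full transcript. Facts 1 and 2, together with $\mathrm{Var}(X)=\min_c\mathbb E(X-c)^2$, give $\mathrm{Var}(\mu_{t,j}\mid Z)\ge e^{-\epsilon}\mathrm{Var}(\mu_{t,j})$. Since $\hat\mu$ is a function of $Z$, we get $\sum_t\mathbb E\|\mu_t-\bar\mu_t\|^2\le e\mathcal E$. The claim follows because $2+2e<8$. □

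## E PROOF OF THEOREM 6.2

**The family.** Put

$$r=\Big\lfloor\frac{s/k+1}2\Big\rfloor,\qquad K=\lfloor d/k\rfloor,\qquad d'=kK,\qquad\ell=\Big\lfloor\frac T{rm}\Big\rfloor.$$

Then $s/(3k)\le r\le s/k$ and $d/2\le d'\le d$. Since $m\le M$, we also have $rm\le T$. Consequently,

$$\ell rm\ge T/2,\qquad rd'^2/K\ge sd/6,\qquad Krd'\le N/Q.\tag{9}$$

Split the first $rm\ell$ timestamps into $r$ *epochs*, each with $m$ *periods* of length $\ell$. Split the first $d'$ coordinates into $k$ *bins* of size $K$. For each epoch $\alpha$, period $\beta$ and coordinate $j\le d'$, there is a parameter $p_{\alpha\beta j}\in[\frac1{4K},\frac1{2K}]$.

Independently in each epoch $\alpha$, a user draws a uniform period $\beta$. Then, independently in each bin, the user selects at most one coordinate, choosing $j$ with probability $p_{\alpha\beta j}$. Nothing is selected with the remaining probability $p^\varnothing\ge1/2$. The seed $U$ records these choices.

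The selected coordinates equal one from the start of period $\beta$ to the end of the epoch, or until $T$ in the last epoch. All other entries are zero. The stream has at most $(2r-1)k\le s$ changes. For $t$ in period $(\alpha,\beta)$, its mean is

$$\bar\mu_{t,j}=\frac1m\sum_{\beta'\le\beta}p_{\alpha\beta'j}.\tag{10}$$

**Scores.** The score of $U$ for $p_{\alpha\beta j}$ is

$$\phi_{\alpha\beta j}=\mathbf 1[\beta\text{ is drawn in epoch }\alpha]\Big(\frac{\mathbf 1[j\text{ is selected}]}{p_{\alpha\beta j}}-\frac{\mathbf 1[\text{nothing is selected in the bin of }j]}{p^\varnothing}\Big).$$

Given that $\beta$ is drawn in epoch $\alpha$, the bins contribute independent centered terms. The conditional second moment of $\langle v,\phi_{\alpha\beta}\rangle$ is therefore

$$\sum_{\rm bins}\Big(\sum_j\frac{v_j^2}{p_{\alpha\beta j}}+\frac{(\sum_jv_j)^2}{p^\varnothing}\Big)\le6K\|v\|^2.$$

The score of one period vanishes outside an event of probability $1/m$, so its $\Gamma$ is at most $\sqrt{6K}/m$. For the full score, the epochs are independent and the periods of an epoch are mutually exclusive, so $\mathbb E\langle v,\phi\rangle^2\le6K\|v\|^2/m$. Thus

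$$\Gamma^2\le6K/m^2\ \text{ for one period},\qquad\Gamma^2\le6K/m\ \text{ for the full score}.\tag{11}$$

When $\beta$ is drawn in epoch $\alpha$, the stream before that period depends only on earlier epochs. Hence $\phi_{\alpha\beta}$ has conditional mean zero given that part of the stream, as Lemma 6.1(b) requires.

**The van Trees step.** We recall the short argument of [17]. Give the parameters independent cosine-squared priors on their intervals, with joint density $\omega$. Each prior vanishes at its endpoints and has Fisher information $64\pi^2K^2$.

Fix a set $I$ of parameters. The score of a transcript $Z$ for $p_I$ is $S=\sum_i\mathbb E_p[\phi_I(U_i)\mid Z]$. Differentiation is justified because the seeds take finitely many values.

Let $\psi(p)$ be affine, with a square Jacobian $\mathbf J$ in $p_I$. Let $\hat\psi(Z)$ have finite error. Integration by parts gives

$$\mathbb E[(\hat\psi-\psi)(S+\nabla_I\log\omega)^\top]=\mathbf J.$$

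Take the trace against the orthogonal polar factor of $\mathbf J$ and apply Cauchy–Schwarz. Since $\mathbb E_pS=0$, we obtain

$$\mathbb E\|\hat\psi-\psi\|^2\ge\frac{\|\mathbf J\|_*^2}{\mathbb E\|S\|^2+64\pi^2K^2|I|},\tag{12}$$

where $\|\mathbf J\|_*$ is the sum of the singular values.

If $\hat\psi$ is unbiased, then $\mathbb E[(\hat\psi-\psi)S^\top]=\mathbf J$ already holds, and the second term of the denominator can be dropped. An unbiased protocol is also unbiased for $\bar\mu$, so this applies to it.

Let $\mathcal E$ be the error of the protocol, which we may assume finite.

**The first bound.** Let $I$ contain all $rmd'$ parameters, and let $Z$ be the full transcript. Fix an offset in $[\ell]$, and let $\psi$ list the means at that offset in every period.

By (10), $\mathbf J$ is block diagonal, with $rd'$ copies of $1/m$ times the $m\times m$ lower-triangular matrix of ones. That matrix has singular values (see [18])

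$$\Big(2\sin\frac{(2i-1)\pi}{4m+2}\Big)^{-1}\ge\frac m{\pi i},\qquad i\in[m].$$

Hence $\|\mathbf J\|_*\ge rd'\log(m+1)/\pi$. Lemma 6.1(a) and (11) give $\mathbb E\|S\|^2\le18NK/m$. Summing (12) over the $\ell$ offsets, and using Lemma D.1 and (9),

$$8\mathcal E\ge\frac{\ell\,(rd'\log(m+1)/\pi)^2}{18NK/m+64\pi^2K^2rmd'}=\Omega\Big(\frac{dTs}N\cdot\frac{\log^2(m+1)}{1+m^2/Q}\Big).$$

This argument uses neither the budget nor real-time responding.

**The second bound.** Let $nB_{\alpha\beta}$ be the expected number of messages in period $(\alpha,\beta)$ under the prior. Then $\sum_{\alpha,\beta}B_{\alpha\beta}\le B$.

For $t$ in this period, let $I$ contain the period's $d'$ parameters, and let $\psi$ be the first $d'$ coordinates of $\bar\mu_t$. Then $\mathbf J$ is $1/m$ times the identity. Because the protocol is online, we may take $Z$ to end with timestamp $t$.

Lemma 6.1(b) and (11) give $\mathbb E\|S\|^2\le144NKB_{\alpha\beta}/m^2$. By (12),

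$$\mathbb E\|\hat\mu_t-\bar\mu_t\|^2\ge\frac{d'^2}{144NKB_{\alpha\beta}+64\pi^2K^2d'm^2}.$$

The right side is convex and decreasing in $B_{\alpha\beta}$. Summing over $t$, and using Jensen's inequality, Lemma D.1 and (9),

$$8\mathcal E\ge\frac{\ell rm\,d'^2}{144NKB/(rm)+64\pi^2K^2d'm^2}=\Omega\Big(\frac{dTs}N\cdot\frac1{B/m+m^2/Q}\Big).$$

In both bounds, the term $m^2/Q$ comes only from the prior term of (12). It therefore disappears for unbiased protocols. □

## F PROOF OF THE LOWER BOUND FOR SMALL POPULATIONS

Let $Q<1$ and $\Lambda=\min\{d/k,\sqrt{\log(e/Q)/Q}\}$. We must show that $\mathcal E=\Omega(Tk^2\Lambda/d)$.

The first bound of Theorem 6.2 with $m=1$ gives $\mathcal E=\Omega(dTsQ/N)=\Omega(Tk^2/d)$. We may therefore assume that $\Lambda$ exceeds a large absolute constant. In particular, $k=s$ and $Q=Ns/d^2$.

**The family.** Put $u=\lfloor\Lambda/30\rfloor\ge16$, $\kappa=\lfloor\lfloor d/s\rfloor/u\rfloor\ge1$ and $\eta=1/(2\kappa)$. Then $su/(2d)\le\eta\le2su/d$.

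Form $s$ disjoint bins, each made of $\kappa$ *buckets* of $u$ coordinates. Independently in each bucket $c$, mark a uniform coordinate $\theta_c$.

Given $\theta$, each user selects at most one coordinate in each bin, independently across users and bins. Every marked coordinate has probability $\eta$, and nothing is selected with probability $1/2$. At every timestamp, the stream is the indicator of the selected coordinates.

**Information.** Fix $\theta$ and define

$$\phi_c=\mathbf 1[\theta_c\text{ is selected}]/\eta-2\cdot\mathbf 1[\text{nothing is selected in the bin of }c].$$

The second-moment calculation of Appendix E gives $\Gamma^2\le4\kappa$ for $\phi=(\phi_c)_c$.

Consider the reference law that moves the mass $\eta$ from $\theta_c$ to selecting nothing. It does not depend on $\theta_c$, and its density relative to the true seed law is $1-\eta\phi_c$. By Appendix D, the corresponding density of the transcript is $\prod_i(1-\eta S_{i,c})$, and each factor is at least $e^{-\epsilon}\ge1/e$.

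We have $-\log(1-y)\le y+y^2$ for $y\le1-1/e$, and $\mathbb ES_{i,c}=0$. So the KL divergence of the true transcript law from the reference law is at most $\eta^2\sum_i\mathbb ES_{i,c}^2$.

The average of this divergence over $\theta$ bounds the mutual information $I(\theta_c;Z\mid\theta_{-c})$. By independence of the marks, it also bounds $I(\theta_c;Z)$. Lemma 6.1(a) now yields

$$\frac1{s\kappa}\sum_cI(\theta_c;Z)\le\frac{12N\eta^2}{s}\le48Qu^2\le\frac{48}{900}Q\Lambda^2.$$

We claim that $Q\Lambda^2\le1+2\log\Lambda$. This is clear if $Q\Lambda^2\le1$. Otherwise $1/Q<\Lambda^2$, and it follows from $Q\Lambda^2\le\log(e/Q)$. For large $\Lambda$, the average mutual information is thus at most $\frac14\log u$.

**Error.** At each timestamp, guess $\theta_c$ to be the coordinate of bucket $c$ with the largest estimate. By Fano's inequality, the average probability of a wrong guess is at least $1-\frac14-\frac{\log2}{\log u}\ge\frac12$.

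A wrong guess forces squared error at least $\eta^2/2$ in that bucket, relative to the population mean. Lemma D.1 gives

$$8\mathcal E\ge\frac{Ts\kappa\eta^2}4=\frac{Ts\eta}8\ge\frac{Ts^2u}{16d}=\Omega\Big(\frac{Tk^2\Lambda}d\Big).$$

This proves the lower bound in (3) and completes the proof of Theorem 1.1. □
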